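# The Price of Learning by Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax risk classifiers (MRCs) learn from expectation estimates by minimizing the worst-case risk over an uncertainty set, and they report that worst-case risk as a performance guarantee. Worst-case criteria can be very conservative, so other methods might obtain far better rules from the same estimates. This paper determines how much better. For any bounded loss, suppose that some method attains excess risk $\varepsilon$ for all distributions from estimates of $m$ expectations. We show that the minimax rule with one additional expectation then attains, and certifies, excess risk $O(\sqrt{\varepsilon\log m})$. This order is optimal, even when $\varepsilon^2e^{\Omega(\sqrt m)}$ expectations are allowed. For 0-1 loss and a deterministic reference class, the bound improves to $12\varepsilon$ for any number of labels. The results extend to general convex families of uncertainty sets. They also show that, under non-interactive local privacy, learning implies estimation of the optimal risk for every bounded loss.

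## 1 Introduction

Robust risk minimization (RRM) methods summarize the training samples by an uncertainty set of distributions and select the rule with the smallest worst-case risk over that set. The set can be a ball for an f-divergence (Duchi and Namkoong, 2019), a Wasserstein distance (Shafieezadeh-Abadeh et al., 2019), or a maximum mean discrepancy (Staib and Jegelka, 2019). Minimax risk classifiers (MRCs) use the distributions that agree with interval estimates for the expectations of $m$ features (Mazuelas et al., 2022, 2023; see also Farnia and Tse, 2016). These methods are instances of generalized maximum entropy (Grünwald and Dawid, 2004). Their appeal is that the minimax risk bounds the actual risk whenever the set contains the underlying distribution.

Mazuelas et al. (2023) compare an MRC with the minimax rule that knows the exact expectations of the same features. They also compare it with the Bayes rule in the limit of infinitely many features. Neither comparison says whether minimax risk is a good way to use a given amount of information. The worst case is governed by the noisiest distribution in the set, and the minimax rule can have much larger excess risk than other rules based on that set (Agarwal and Zhang, 2022).

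Many other methods learn from expectations, including compressive learning (Gribonval et al., 2021), non-adaptive statistical queries, and non-interactive locally private protocols (Kasiviswanathan et al., 2011). These methods do not have to bound their own risk, so they could conceivably need exponentially fewer features than MRCs. Impossibility results for moment information, such as those of Cristi et al. (2026), apply to all methods at once and do not address this comparison.

Two special cases are understood. If a loss elicits a vector of means *exactly*, its optimal risk is a concave function of those means plus one further expectation (Savage, 1971; Abernethy and Frongillo, 2012). For *binary 0-1 loss* under non-interactive local privacy, Edmonds et al. (2022) showed that agnostic learning and estimation of the optimal risk have nearly the same sample complexity. We know of no corresponding result for approximate decisions with general losses.

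This paper establishes the worst-case price of the minimax criterion up to constant factors. The contributions are the following.

- We show that excess risk $\varepsilon$ for any method based on $m$ expectations implies a performance guarantee within $300\sqrt{\varepsilon\log(m+1)}$ of the optimal risk for a minimax rule. That rule uses one additional feature, whose estimation error is added to the bound. An analogous result holds for every convex family of uncertainty sets (Section 3.1).
- For 0-1 loss and deterministic reference classes, we reduce the bound to $12\varepsilon$. This holds for any number of labels and against methods that output arbitrary classification rules (Section 3.2).
- We prove a matching lower bound of order $\min\{1,\sqrt{\varepsilon\log m}\}$ for general losses. It applies to every feature mapping with at most $\varepsilon^2e^{\sqrt m/10}$ components (Section 4).
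- We extend the implication from locally private learning to risk estimation to all bounded losses (Section 5).

Several ingredients of the proofs have earlier sources. Adding optimality conditions along a segment is the envelope argument of mechanism design (Milgrom and Segal, 2002). A logarithm of the dimension, with entropy as the extremal example, also appears in the stability theory of convex functions (Cholewa, 1984; Casini and Papini, 1993). We use a resampling argument from Shalev-Shwartz et al. (2010) and an orthogonality argument in the style of Blum et al. (1994). The private protocol combines the factorization approach of Edmonds et al. (2020) with a standard mean estimator (see Duchi et al., 2018). The main new tools are the comparison inequality in Lemma 8 and the perturbed logarithmic loss in Appendix D.

*Notation:* $\Delta(\mathcal Z)$ is the set of probability distributions on $\mathcal Z$; $[N]=\{1,\dots,N\}$ and $\Delta_N=\Delta([N])$; $\mathbf e_i$ is the $i$-th standard basis vector; $|\cdot|$ and $\preceq$ act component-wise on vectors; $x_+=\max\{x,0\}$; $\mathbb I\{\cdot\}$ is the indicator function; logarithms are natural. Features and learning algorithms are assumed to be measurable.

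## 2 Learning from uncertainty sets

This section describes minimax rules for a general loss and then defines the methods with which they are compared.

### 2.1 Problem formulation and minimax rules

Let $\mathcal Z$ be a measurable space of examples and $\mathcal H$ a family of possibly randomized rules. The loss $\ell(h,z)\in[0,1]$ is measurable in $z$. For a finite signed measure $v$, we write $\ell(h,v)=\int\ell(h,z)\,dv(z)$. Except in Section 3.2, we assume the following regularity condition.

**(R)** The set of functions $\{\ell(h,\cdot):h\in\mathcal H\}$ is convex, and it is compact in the supremum norm.

Condition (R) holds for the mixtures of finitely many rules on any $\mathcal Z$. It also holds for 0-1 loss and all randomized classification rules on a finite $\mathcal Z=\mathcal X\times\mathcal Y$. The constants below do not depend on these cardinalities.

The optimal risk under a distribution $p$ is the concave function

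$$H(p)=\min_{h\in\mathcal H}\ell(h,p).$$

A rule $h$ is *$\varepsilon$-optimal* for $p$ if its excess risk $\ell(h,p)-H(p)$ is at most $\varepsilon$. The underlying distribution is $p^*$, and $R(h)=\ell(h,p^*)$.

We use the minimax theorem in the following form (Fan, 1953). Let $\mathcal A$ be compact and convex, and let $\mathcal B$ be convex. If $F:\mathcal A\times\mathcal B\to\mathbb R$ is affine in each argument and continuous in the first, then $\min_{\mathcal A}\sup_{\mathcal B}F=\sup_{\mathcal B}\min_{\mathcal A}F$.

In particular, the minimax risk against a nonempty convex set $\mathcal U\subseteq\Delta(\mathcal Z)$ satisfies

$$\overline R(\mathcal U):=\min_{h\in\mathcal H}\sup_{p\in\mathcal U}\ell(h,p)=\sup_{p\in\mathcal U}H(p).\tag{1}$$

A minimizer $h^{\mathcal U}$ is a *minimax rule*, or an MRC in classification problems. Its lower performance bound is $\underline R(\mathcal U)=\inf_{p\in\mathcal U}\ell(h^{\mathcal U},p)$.

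### 2.2 Sufficient families of uncertainty sets

A bounded feature mapping $\Phi:\mathcal Z\to\mathbb R^m$ and a confidence vector $\boldsymbol\lambda\succeq\mathbf 0$ assign to each mean vector $\boldsymbol\tau\in\mathbb R^m$ the set

$$\mathcal U(\boldsymbol\tau)=\{p\in\Delta(\mathcal Z):\ |\mathbb E_p\Phi-\boldsymbol\tau|\preceq\boldsymbol\lambda\}.\tag{2}$$

The case $\boldsymbol\lambda=\mathbf 0$ corresponds to exact expectations.

**Definition 1.** Let $\{\mathcal U(\boldsymbol\tau)\}_{\boldsymbol\tau\in\mathcal T}$ be a family of sets of distributions, indexed by a convex subset $\mathcal T$ of a real vector space. The family is *convex* if the set $\{(\boldsymbol\tau,p):p\in\mathcal U(\boldsymbol\tau)\}$ is convex. It is *$\varepsilon$-sufficient* if, for every $\boldsymbol\tau$, some rule is $\varepsilon$-optimal for all $p\in\mathcal U(\boldsymbol\tau)$.

The family (2) is convex. So are the balls of a fixed radius for a Wasserstein distance, a maximum mean discrepancy, or an f-divergence, when indexed by their centers. Convexity is preserved if all the sets are intersected with one convex set of distributions, such as those with a given marginal.

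Sufficiency says that *some* method maps $\boldsymbol\tau$ to a rule with excess risk at most $\varepsilon$ whenever $p^*\in\mathcal U(\boldsymbol\tau)$. The method can be arbitrary, and it does not have to report a bound on its risk.

Sufficiency alone gives no guarantee for the minimax rule. Consider two examples, the set $\mathcal U=\Delta(\mathcal Z)$, and the mixtures of two rules with loss vectors $(0,1)$ and $(1-\varepsilon,1-\varepsilon)$. The first rule is always $\varepsilon$-optimal. The minimax rule is the second one, whose excess risk reaches $1-\varepsilon$.

## 3 Performance guarantees

This section shows that one additional feature removes such failures for all the sets in a family at once. We treat general losses first and then give a stronger bound for 0-1 loss.

### 3.1 General losses

The additional feature is the loss of a fixed *baseline rule*, which is given by the next result.

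**Theorem 2.** *Let $\{\mathcal U(\boldsymbol\tau)\}_{\boldsymbol\tau\in\mathcal T}$ be convex and $\varepsilon$-sufficient. Define $\gamma$ in either of the following ways.*

*(a) If $\mathcal T\subseteq\mathbb R^m$ with $m\ge1$, take*

$$\gamma=300\sqrt{\varepsilon\log(m+1)}.$$

*(b) If some algorithm maps $n\ge2$ i.i.d. samples to a rule in $\mathcal H$ with expected excess risk at most $\varepsilon_n$ for every distribution, take*

$$\gamma=300\sqrt{\varepsilon\log n}+\varepsilon_n+1/n.$$

*Then there is a rule $h_0\in\mathcal H$ such that, for all $\boldsymbol\tau\in\mathcal T$ and all $p,p'\in\mathcal U(\boldsymbol\tau)$,*

$$\big|H(p')-H(p)-\ell(h_0,p'-p)\big|\le\gamma.\tag{3}$$

**Proof.** See Appendix B. ∎

The rule $h_0$ depends on the loss and on the family, but not on the data. Given an estimate $\tau_0$ of its risk with accuracy $\lambda_0$, we form the set

$$\mathcal U=\{p\in\mathcal U(\boldsymbol\tau):\ |\ell(h_0,p)-\tau_0|\le\lambda_0\}.\tag{4}$$

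For the family (2), this is an ordinary MRC uncertainty set with the $m+1$ features $(\Phi,\ell(h_0,\cdot))$. The first $m$ features keep the confidence vector $\boldsymbol\lambda$. If $\tau_0$ is an average over $n$ samples, Hoeffding's inequality allows $\lambda_0=\sqrt{\log(2/\delta)/(2n)}$ at confidence level $1-\delta$.

**Corollary 3.** *In the setting of Theorem 2, suppose that the set $\mathcal U$ in (4) contains $p^*$. Then*

$$\underline R(\mathcal U)\le R(h^{\mathcal U})\le\overline R(\mathcal U)\le\min\{H(p^*),\underline R(\mathcal U)\}+\gamma+2\lambda_0.\tag{5}$$

*Moreover, any rule that minimizes $\sup_{p\in\mathcal U(\boldsymbol\tau)}\{\ell(h,p)-\ell(h_0,p)\}$ is $\gamma$-optimal for every distribution in $\mathcal U(\boldsymbol\tau)$.*

**Proof.** The first two inequalities hold because $p^*\in\mathcal U$. By (3), the values of $H$ on $\mathcal U$ differ by at most $\gamma+2\lambda_0$. The last inequality then follows from (1), since $\inf_{\mathcal U}H\le\min\{H(p^*),\underline R(\mathcal U)\}$.

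For the second claim, let $h$ be a minimizer and $q\in\mathcal U(\boldsymbol\tau)$. The minimax theorem and (3) give

$$\ell(h,q)-\ell(h_0,q)\le\sup_{p\in\mathcal U(\boldsymbol\tau)}\{H(p)-\ell(h_0,p)\}\le H(q)-\ell(h_0,q)+\gamma.\qquad∎$$

These results have the following consequences.

- **Minimax rules need essentially no more features than other methods.** Consider a sequence of problems solved by any method with $\varepsilon\log(m+1)\to0$. Minimax rules with $m+1$ features and $\lambda_0\to0$ then have vanishing excess risk, uniformly over distributions.
- **Both performance bounds are tight.** The interval $[\underline R(\mathcal U),\overline R(\mathcal U)]$ has length at most $\gamma+2\lambda_0$. No assumption on the size of the MRC parameters is needed.
- **One reference rule suffices for minimax regret.** Minimizing worst-case regret requires a comparison with the best rule for each distribution. Corollary 3 replaces all those rules by $h_0$, which gives a relative loss game in the sense of Grünwald and Dawid (2004).
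- **Savage's representation is stable.** For the family (2) with $\boldsymbol\lambda=\mathbf 0$, the function $G(\boldsymbol\tau)=\sup_{p\in\mathcal U(\boldsymbol\tau)}\{H(p)-\ell(h_0,p)\}$ is concave. By (3), it satisfies $|H(p)-G(\mathbb E_p\Phi)-\ell(h_0,p)|\le\gamma$ for all $p$.

The difficulty in Theorem 2 is that a single $h_0$ must serve all values of $\boldsymbol\tau$. By duality, we have to show that the differences $H(p')-H(p)$ are almost preserved when many pairs $(p,p')$ are mixed. Merging two groups of pairs can cost order $\sqrt\varepsilon$, so merging $N$ pairs along a binary tree gives only $\sqrt\varepsilon\log N$. However, a large cost in one merge forces a large concavity gap for $H$, and these gaps add up to at most one. Appendix A turns this observation into the sharp order $\sqrt{\varepsilon\log N}$.

### 3.2 MRCs with 0-1 loss

Let $\mathcal Z=\mathcal X\times\mathcal Y$ with $\mathcal Y$ finite, and let $\ell(h,(x,y))=1-h(y|x)$. As in Mazuelas et al. (2023), the minimax risk $\overline R(\mathcal U)$ is now an infimum over the set $\mathrm T(\mathcal X,\mathcal Y)$ of all classification rules. Condition (R) is not required.

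Excess risk is measured against a nonempty class $\mathcal C$ of deterministic rules, with $H_{\mathcal C}(p)=\inf_{c\in\mathcal C}\ell(c,p)$. The competing method may output rules outside $\mathcal C$.

**Theorem 4.** *Let $\mathcal U(\boldsymbol\tau)$ be given by (2). Suppose that for every $\boldsymbol\tau$ some $h\in\mathrm T(\mathcal X,\mathcal Y)$ satisfies $\ell(h,p)\le H_{\mathcal C}(p)+\varepsilon$ for all $p\in\mathcal U(\boldsymbol\tau)$. Define $\mathcal U$ by (4) with an arbitrary $h_0\in\mathcal C$. If $p^*\in\mathcal U$, then every 0-1 MRC for $\mathcal U$ satisfies*

$$R(h^{\mathcal U})\le\overline R(\mathcal U)\le H_{\mathcal C}(p^*)+12\varepsilon+2\lambda_0.$$

**Proof.** See Appendix C. ∎

Up to a constant factor and the estimation of one expectation, 0-1 MRCs are therefore optimal agnostic learners among all methods that use the same interval estimates. The proof uses the fact that two deterministic classifiers can be made simultaneously optimal by adding a measure of bounded mass. The next section shows that no linear bound holds for general losses.

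## 4 Optimality of the guarantees

One could hope to improve Theorem 2 by adding many features, or by replacing $\Phi$ altogether. The next result shows that neither option improves the order of the performance bound.

**Theorem 5.** *There are universal constants $c>0$ and $m_0$ with the following property. For all $m\ge m_0$ and $\varepsilon\in(0,1]$, there exist a finite set $\mathcal Z$, a family of rules satisfying (R), and $\Phi:\mathcal Z\to\{0,1\}^m$ such that both statements below hold.*

*1. The family (2) is $\varepsilon$-sufficient when every component of $\boldsymbol\lambda$ equals $\varepsilon/(8\sqrt m)$.*

*2. For every $\Psi:\mathcal Z\to\mathbb R^{m'}$ with $1\le m'\le\varepsilon^2e^{\sqrt m/10}$, there is a distribution $p^*$ for which $\mathcal U=\{p:\mathbb E_p\Psi=\mathbb E_{p^*}\Psi\}$ satisfies*

$$\overline R(\mathcal U)-H(p^*)\ge c\min\big\{1,\sqrt{\varepsilon\log(m+1)}\big\}.\tag{6}$$

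*If $\Psi$ includes the components of $\Phi$, the same lower bound holds for the actual excess risk $R(h^{\mathcal U})-H(p^*)$ of every minimax rule.*

**Proof.** See Appendix D. ∎

The minimax rule in this result receives exact expectations, while the competing method receives only estimates. Inequality (6) also applies beyond MRCs. Suppose that a method computes from $\mathbb E_{p^*}\Psi$ a rule and a valid upper bound on its risk. That bound must hold throughout $\mathcal U$, so it is at least $\overline R(\mathcal U)$.

Theorems 2 and 5 locate a transition at $\varepsilon$ of order $1/\log m$. Well below this scale, a rule that can be learned from expectations can also be learned with a tight guarantee, using one more expectation. At this scale, $m$ features can give vanishing excess risk although a guarantee of small constant accuracy requires $e^{\Omega(\sqrt m)}$ features.

## 5 Performance guarantees under local privacy

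Theorem 2 also applies to methods that use random features and noisy observations. We show this for non-interactive $\alpha$-locally private protocols, with $\alpha\in(0,1]$.

Such a protocol draws a public random variable $\omega$. Each user $j$ holds an independent sample $z_j\sim p^*$ and sends one message drawn from $Q_j^\omega(\cdot|z_j)$, where $Q_j^\omega(\cdot|z)\le e^\alpha Q_j^\omega(\cdot|z')$ for all $z,z'$. The output is a function of $\omega$ and the messages. The risk of the learned rule cannot simply be measured afterwards, because that would require a second round.

**Theorem 6.** *Let $\mathcal Z$ be finite and let $\mathcal H$ consist of the mixtures of $K$ rules. Suppose that a non-interactive $\alpha$-locally private protocol with $n\ge2$ users outputs a rule in $\mathcal H$ with expected excess risk at most $\varepsilon\in(0,1]$ for every distribution. Let*

$$\gamma=300\sqrt{2\varepsilon\log n}+\varepsilon+1/n.$$

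*Then, for every $\delta\in(0,1)$, there is a non-interactive $\alpha$-locally private protocol with*

$$O\Big(1+\Big(\frac n{\varepsilon^2}+\frac1{\alpha^2}\Big)\frac{\log(2K/\delta)}{\gamma^2}\Big)$$

*users that outputs a rule $h\in\mathcal H$ and a number $B$ such that, for every $p^*$, with probability at least $1-\delta$,*

$$H(p^*)\le R(h)\le B\le H(p^*)+3\gamma.$$

**Proof.** See Appendix E. ∎

Consider a sequence of problems with size parameter $d$ and with $\log K$ polynomial in $d$. If learning is possible with $\mathrm{poly}(d,1/\varepsilon,1/\alpha)$ users, then so is estimating the optimal risk. The result of Edmonds et al. (2022) is quantitatively stronger for binary 0-1 loss. Theorem 6 requires only that the loss is bounded, so it also covers multiclass, cost-sensitive, regression, and clustering losses.

## 6 Conclusion

This paper quantifies what is lost by learning through worst-case risk. After adding one feature, the price relative to any other use of the same uncertainty sets is a constant factor for 0-1 MRCs with deterministic reference classes. For general bounded losses, excess risk $\varepsilon$ becomes $O(\sqrt{\varepsilon\log m})$, and this order cannot be improved.

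The comparisons concern information and are uniform over distributions. Theorem 2 obtains the baseline by a minimax argument, and we do not address its efficient computation for large families of rules. Unlike Theorem 4, it also requires the competing method to choose from the family that defines the optimal risk.

## Appendix A. Mixtures of interchangeable distributions

We call the pairs of distributions $(p_i,p_i')$, $i\in[N]$, *$\varepsilon$-interchangeable* if the following holds. For every $\mathbf w\in\Delta_N$, a single rule is $\varepsilon$-optimal for all the mixtures $\sum_iw_iq_i$ with $q_i\in\{p_i,p_i'\}$.

**Lemma 7.** *Let $(p,p')$ and $(q,q')$ be $\varepsilon$-interchangeable, with $\varepsilon>0$. For $t\in[0,1]$, define*

$$p_t=tp+(1-t)q,\qquad f(t)=H(p_t),\qquad D(t)=H(tp'+(1-t)q')-f(t).$$

*(i) For $s\in(0,1)$,*

$$sD(1)+(1-s)D(0)\le D(s)+8\sqrt\varepsilon+6\varepsilon.$$

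*(ii) Let $s\in[1/3,2/3]$ and $T=s+\sigma(1-2^{-J})/3$. Here $\sigma$ is a uniform sign, and $J$ is independent of $\sigma$ with $\mathbb P\{J=j\}=3\cdot4^{-j}$ for $j\ge1$. Then $G=f(s)-\mathbb Ef(T)$ is nonnegative and*

$$\mathbb ED(T)\le D(s)+42\sqrt{\varepsilon G}+55\varepsilon.$$

**Proof.** Let $h_t$ be $\varepsilon$-optimal for the four mixtures with weights $(t,1-t)$. Define

$$a(t)=\ell(h_t,p'-p),\qquad b(t)=\ell(h_t,q'-q),\qquad g(t)=\ell(h_t,p-q).$$

The two excess risks involved in $D(t)$ lie in $[0,\varepsilon]$, so

$$|D(t)-ta(t)-(1-t)b(t)|\le\varepsilon.\tag{7}$$

For $u,v\in[0,1]$, let

$$r(u,v)=(v-u)(g(u)-g(v))+2\varepsilon.$$

This quantity equals

$$\big[\ell(h_u,p_v)-\ell(h_v,p_v)+\varepsilon\big]+\big[\ell(h_v,p_u)-\ell(h_u,p_u)+\varepsilon\big],$$

and both brackets are nonnegative. The rule $h_v$ is $\varepsilon$-optimal for $p_v+v(p'-p)$. Comparing it with $h_u$ under this distribution shows that $v(a(v)-a(u))$ is at most the first bracket. The same argument applies to $p_v+(1-v)(q'-q)$. Hence

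$$v(a(v)-a(u))\le r(u,v),\qquad(1-v)(b(v)-b(u))\le r(u,v).\tag{8}$$

Fix $s$ and let $X(t)=(t-s)(g(s)-g(t))$. Divide the segment from $s$ to $t$ into $k$ equal steps. The sum of $r$ over those steps is $X(t)/k+2k\varepsilon$. For $k=\max\{1,\lceil\sqrt{X(t)_+/(2\varepsilon)}\rceil\}$, this sum is at most

$$E(t)=\sqrt{8\varepsilon X(t)_+}+2\varepsilon.$$

Since $r\ge0$, the inequalities (8) remain valid when $v$ and $1-v$ are replaced by smaller nonnegative coefficients. Summing over the steps gives

$$\begin{aligned}\min\{s,t\}\,(a(t)-a(s))&\le E(t),\\ \min\{1-s,1-t\}\,(b(t)-b(s))&\le E(t).\end{aligned}\tag{9}$$

For (i), we have $X\le2$ and hence $E\le4\sqrt\varepsilon+2\varepsilon$. By (7) and (9),

$$sD(1)+(1-s)D(0)\le sa(1)+(1-s)b(0)+\varepsilon\le D(s)+2\varepsilon+E(1)+E(0),$$

which gives the claim.

For (ii), note that $\mathbb ET=s$, so $G\ge0$ by concavity. One of the ratios $T/\min\{s,T\}$ and $(1-T)/\min\{1-s,1-T\}$ equals $1$, and the other is at most $2$. Thus (7) and (9) give

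$$D(T)\le Ta(s)+(1-T)b(s)+\varepsilon+3E(T).$$

Taking expectations and using (7) at $s$, we get

$$\mathbb ED(T)\le D(s)+8\varepsilon+3\sqrt{8\varepsilon}\;\mathbb E\sqrt{X(T)_+}.\tag{10}$$

It remains to bound the last expectation. Let $B(t)=\ell(h_s,p_t)-f(t)\ge0$, so that $\mathbb EB(T)\le G+\varepsilon$. For any $t,t'$, we have

$$f(t')\le\ell(h_t,p_{t'})\le f(t)+\varepsilon+(t'-t)g(t).$$

Therefore

$$(t'-t)(g(s)-g(t))\le B(t')-B(t)+\varepsilon\le B(t')+\varepsilon.$$

Put $t_j=s+\sigma(1-2^{-j})/3$. Since $0<(t_j-s)/(t_{j+1}-t_j)\le2^{j+1}$, it follows that

$$X(t_j)_+\le2^{j+1}\big(B(t_{j+1})+\varepsilon\big).$$

We have $\mathbb E2^{J+1}=6$. We also have $\mathbb EB(t_{J+1})\le4\,\mathbb EB(T)$, because $\mathbb P\{J=j\}=4\,\mathbb P\{J=j+1\}$. The Cauchy–Schwarz inequality now gives

$$\mathbb E\sqrt{X(T)_+}\le\sqrt{6(4G+5\varepsilon)}.$$

Substituting in (10) proves (ii), since $3\sqrt{192}<42$ and $8+3\sqrt{240}<55$. ∎

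**Lemma 8.** *Let $(p_i,p_i')$, $i\in[N]$, be $\varepsilon$-interchangeable. For $\mathbf w\in\Delta_N$, write $p_{\mathbf w}=\sum_iw_ip_i$ and $p'_{\mathbf w}=\sum_iw_ip_i'$. Then*

$$\sum_{i=1}^Nw_i\big(H(p_i')-H(p_i)\big)\le H(p'_{\mathbf w})-H(p_{\mathbf w})+210\sqrt{\varepsilon\log N}.$$

**Proof.** The case $N=1$ is trivial, and the case $\varepsilon=0$ follows by taking limits. Let $x=\sqrt{\varepsilon\log N}>0$. We may assume $x<1/105$, because $H$ takes values in $[0,1]$. Define

$$f(\mathbf w)=H(p_{\mathbf w}),\qquad D(\mathbf w)=H(p'_{\mathbf w})-f(\mathbf w),\qquad S(\mathbf w)=-\sum_iw_i\log w_i.$$

With $\eta=90x$ and $\zeta=18(441\varepsilon/\eta+56\varepsilon)$, set

$$V=D+\eta f+\zeta S,\qquad W(\mathbf w)=V(\mathbf w)-\sum_iw_iV(\mathbf e_i).$$

The function $W$ is continuous and vanishes at the vertices of $\Delta_N$. Let $\mathbf w^*$ be a minimizer, with $W(\mathbf w^*)=-\kappa\le0$.

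If $\mathbf u,\mathbf v\in\Delta_N$ have disjoint supports, the pairs $(p_{\mathbf u},p'_{\mathbf u})$ and $(p_{\mathbf v},p'_{\mathbf v})$ are $\varepsilon$-interchangeable. Lemma 7 therefore applies along the segment $\mathbf w(t)=t\mathbf u+(1-t)\mathbf v$.

*Step 1: some coordinate of $\mathbf w^*$ exceeds $2/3$.* Suppose not. Then some set of coordinates has total weight $s\in[1/3,2/3]$. Indeed, take a coordinate of weight at least $1/3$ if there is one. Otherwise, add coordinates until their weight first reaches $1/3$. Thus $\mathbf w^*=\mathbf w(s)$ for some $\mathbf u,\mathbf v$ with disjoint supports.

Let $T$ and $G$ be as in Lemma 7(ii). The second derivative of $S(\mathbf w(t))$ is $-1/(t(1-t))\le-4$, and $|T-s|\ge1/6$. Hence

$$\mathbb ES(\mathbf w(T))\le S(\mathbf w^*)-1/18.$$

Since $\mathbb E\mathbf w(T)=\mathbf w^*$, we obtain

$$\begin{aligned}\mathbb EW(\mathbf w(T))-W(\mathbf w^*)&\le42\sqrt{\varepsilon G}+55\varepsilon-\eta G-\zeta/18\\&\le441\varepsilon/\eta+55\varepsilon-\zeta/18=-\varepsilon.\end{aligned}$$

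This contradicts the minimality of $\mathbf w^*$.

*Step 2: a bound on $\kappa$.* Let $s=w_i^*>2/3$. If $s=1$, then $\kappa=0$. Otherwise write $\mathbf w^*=s\mathbf e_i+(1-s)\mathbf v$ with $v_i=0$. Lemma 7(i) and the concavity of $f$ and $S$ give

$$-\kappa=W(\mathbf w^*)\ge(1-s)W(\mathbf v)-8\sqrt\varepsilon-6\varepsilon\ge-\kappa/3-8\sqrt\varepsilon-6\varepsilon.$$

In both cases $\kappa\le12\sqrt\varepsilon+9\varepsilon\le15x$, where we used $\sqrt\varepsilon\le x/\sqrt{\log2}$ and $x<1/105$.

Finally, for every $\mathbf w$, the inequality $W(\mathbf w)\ge-\kappa$ implies

$$\sum_iw_iD(\mathbf e_i)-D(\mathbf w)\le\kappa+\eta+\zeta\log N\le15x+90x+88.2x+1008x^2\le210x.\qquad∎$$

## Appendix B. Proof of Theorem 2

Consider finitely many triples $(\boldsymbol\tau_i,p_i,p_i')$, $i\in[k]$, with $p_i,p_i'\in\mathcal U(\boldsymbol\tau_i)$, and let $\boldsymbol\pi\in\Delta_k$. Write $D_i=H(p_i')-H(p_i)$. We will find a rule $h$ such that

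$$\sum_i\pi_iD_i\le\ell(h,p'_{\boldsymbol\pi}-p_{\boldsymbol\pi})+\gamma.\tag{11}$$

This suffices. Apply the minimax theorem to $\sum_i\pi_i(D_i-\ell(h,p_i'-p_i))$, with $\ell(h,\cdot)$ ranging over the compact set in (R) and $\boldsymbol\pi$ ranging over all finitely supported distributions on triples. We obtain one rule $h_0$ with $H(p')-H(p)-\ell(h_0,p'-p)\le\gamma$ for every triple. Exchanging $p$ and $p'$ gives (3).

By convexity of the family, every mixture $\sum_iw_iq_i$ with $q_i\in\{p_i,p_i'\}$ belongs to $\mathcal U(\sum_iw_i\boldsymbol\tau_i)$. The pairs $(p_i,p_i')$, and every subcollection of them, are therefore $\varepsilon$-interchangeable.

*Case (a).* Let $\bar{\boldsymbol\tau}=\sum_i\pi_i\boldsymbol\tau_i$, and let $h$ be $\varepsilon$-optimal throughout $\mathcal U(\bar{\boldsymbol\tau})$. The polytope

$$\Big\{\mathbf w\in\Delta_k:\ \sum_iw_i\boldsymbol\tau_i=\bar{\boldsymbol\tau}\Big\}$$

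is defined by $m+1$ equations in the nonnegative orthant. Each of its vertices $\mathbf w$ thus has at most $m+1$ nonzero coordinates. Lemma 8 and the fact that $p_{\mathbf w}\in\mathcal U(\bar{\boldsymbol\tau})$ give

$$\sum_iw_iD_i\le\ell(h,p'_{\mathbf w}-p_{\mathbf w})+\varepsilon+210\sqrt{\varepsilon\log(m+1)}.$$

This inequality is affine in $\mathbf w$, so it holds on the whole polytope, and in particular at $\boldsymbol\pi$. We may assume $\varepsilon\le1$. Then $\varepsilon\le2\sqrt{\varepsilon\log(m+1)}$, and (11) follows.

*Case (b).* Let $N=n^2$. Draw $i_1,\dots,i_N$ independently from $\boldsymbol\pi$, and let $\mathbf w$ be their empirical distribution. Since $\mathbb E\mathbf w=\boldsymbol\pi$, Lemma 8 and the concavity of $H$ give

$$\sum_i\pi_iD_i\le H(p'_{\boldsymbol\pi})-\mathbb EH(p_{\mathbf w})+300\sqrt{\varepsilon\log n}.\tag{12}$$

Given the indices, draw $z_j\sim p_{i_j}$ independently, and let $\hat p$ be the empirical distribution of $z_1,\dots,z_N$. Unconditionally, these points are i.i.d. from $p_{\boldsymbol\pi}$. The conditional mean of $\hat p$ is $p_{\mathbf w}$, so $\mathbb EH(\hat p)\le\mathbb EH(p_{\mathbf w})$.

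Now draw $j_0,j_1,\dots,j_n$ independently and uniformly from $[N]$. Let $\hat h$ be the output of the algorithm in (b) on $z_{j_1},\dots,z_{j_n}$. Its guarantee for the distribution $\hat p$ gives

$$\mathbb E\ell(\hat h,z_{j_0})\le\mathbb EH(\hat p)+\varepsilon_n.$$

With probability at least $1-1/n$, the index $j_0$ differs from $j_1,\dots,j_n$. Conditionally on such indices, $z_{j_0}$ has law $p_{\boldsymbol\pi}$ and is independent of $\hat h$. Hence $\mathbb E\ell(\hat h,z_{j_0})\ge H(p_{\boldsymbol\pi})-1/n$.

Combining these inequalities with (12) gives $\sum_i\pi_iD_i\le H(p'_{\boldsymbol\pi})-H(p_{\boldsymbol\pi})+\gamma$. Then (11) holds for a rule $h$ that is optimal for $p_{\boldsymbol\pi}$. ∎

## Appendix C. Proof of Theorem 4

Fix $c\in\mathcal C$ and $p,p'\in\mathcal U(\boldsymbol\tau)$, and let $\bar p=(p+p')/2$. Let $q$ be the measure with density

$$\mathbb I\{y\in\{c(x),h_0(x)\}\}\Big(\max_{y'}\bar p(y'|x)-\bar p(y|x)\Big)$$

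with respect to the product of the marginal $\bar p_x$ and the counting measure on $\mathcal Y$. Its mass $s$ is at most $2$. Under $\bar p+q$, both $c(x)$ and $h_0(x)$ are labels of largest weight. Thus $c$ and $h_0$ both minimize $\ell(\cdot,\bar p+q)$ over $\mathrm T(\mathcal X,\mathcal Y)$.

The distributions $(p+q)/(1+s)$ and $(p'+q)/(1+s)$ belong to the set (2) with mean vector $(\boldsymbol\tau+\int\Phi\,dq)/(1+s)$. By hypothesis, some rule $h$ satisfies

$$\ell(h,p+q)\le\ell(c,p+q)+3\varepsilon,\qquad\ell(h,p'+q)\le\ell(h_0,p'+q)+3\varepsilon.$$

Adding these inequalities gives

$$2\ell(h,\bar p+q)\le\ell(c,\bar p+q)+\ell(h_0,\bar p+q)-\tfrac12\ell(c,p'-p)+\tfrac12\ell(h_0,p'-p)+6\varepsilon.$$

By the optimality of $c$ and $h_0$, we conclude that

$$\ell(c,p'-p)\le\ell(h_0,p'-p)+12\varepsilon.$$

Taking $p=p^*$ and $p'\in\mathcal U$ yields

$$\overline R(\mathcal U)\le\sup_{p'\in\mathcal U}\ell(c,p')\le\ell(c,p^*)+2\lambda_0+12\varepsilon.$$

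The result follows by taking the infimum over $c\in\mathcal C$. ∎

## Appendix D. Proof of Theorem 5

The loss is a logarithmic score for $d$ marginals plus a Lipschitz perturbation of size $\rho$. Ignoring the perturbation costs only order $\rho^2/\log d$ in excess risk. The perturbation nevertheless changes the optimal risk by order $\rho$ in exponentially many orthogonal directions.

*Construction.* Let $d=\lfloor\sqrt m\rfloor\ge2$, and set

$$L=\log(2d),\qquad\rho=\min\{1/100,\sqrt{\varepsilon L/2}\},\qquad\varepsilon_0=\frac{\rho^2}{2L}\le\frac\varepsilon4.$$

Examples are $z=(x,t,y)\in[d]^d\times\{-1,1\}^d\times\{-1,1\}$. The components of $\Phi$ are $\mathbb I\{x_i=k\}$ for $i,k\in[d]$, padded with zeros.

Let $\Theta$ be the set of tuples $\theta=(\theta_1,\dots,\theta_d)$ in which each $\theta_i\in\Delta_d$ has all entries at least $1/(2d)$. Define $\mathbf u(\theta,x)\in[0,1]^d$ and $S_\theta(x)\in[1/4,3/4]$ by

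$$u_i(\theta,x)=\frac1L\log\frac1{\theta_i(x_i)},\qquad S_\theta(x)=\frac14+\frac1{2d}\sum_{i=1}^du_i(\theta,x).$$

Let $\mathcal I$ be a maximal collection of subsets of $[d]$ whose pairwise symmetric differences have size at least $d/4$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of all subsets. Hence $|\mathcal I|\ge e^{d/8}$. For $I\in\mathcal I$, let $\chi_I(t)=\prod_{i\in I}t_i$ and

$$u_i^I=\frac1L\log\frac{2d}{d+1}\quad(i\in I),\qquad u_i^I=\frac{\log d}L\quad(i\notin I).$$

These two values differ by $L^{-1}\log((d+1)/2)$, which is at least $1/4$ because $((d+1)/2)^4\ge d^2\ge2d$. The vectors $\mathbf u^I$ are therefore $1/16$-separated in the norm $\|\mathbf u\|=d^{-1}\sum_i|u_i|$. Define

$$F(\mathbf u,t)=\sum_{I\in\mathcal I}\chi_I(t)\Big(\frac1{32}-\|\mathbf u-\mathbf u^I\|\Big)_+.$$

The summands are $1$-Lipschitz in $\mathbf u$ and are nonzero on disjoint open balls. Thus $|F|\le1/32$, and $F$ is $1$-Lipschitz in $\mathbf u$.

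For each $\theta\in\Theta$ there is a *bold* rule $b_\theta$ and a *safe* rule $s_\theta$, with losses

$$\ell(b_\theta,z)=S_\theta(x)-\frac\rho2\,yF(\mathbf u(\theta,x),t),\qquad\ell(s_\theta,z)=S_\theta(x)+\frac\rho{64}-2\varepsilon_0.$$

These losses lie in $[0,1]$. Let $\mathcal H$ consist of the finite mixtures of these rules. Condition (R) holds because the convex hull of a compact subset of $\mathbb R^{\mathcal Z}$ is compact.

*Step 1: sufficiency.* Given a distribution $q$, let $\theta=\theta(q)$ minimize $\mathbb E_qS_\theta$ over $\Theta$. Each $\theta_i$ then maximizes $\mathbb E_q\log\theta_i(x_i)$ over a convex set. For $\theta'\in\Theta$, let $\xi_i=\log(\theta_i'(x_i)/\theta_i(x_i))$. First-order optimality gives $\mathbb E_qe^{\xi_i}\le1$.

For all $r>0$ and $\xi\in\mathbb R$, we have

$$r\xi-e^\xi+1\le r\log r-r+1\le(r-1)^2.$$

Taking $r=1\pm\rho$ shows that $\mathbb E_q\{\xi_i+\rho|\xi_i|\}\le\rho^2$. By the Lipschitz property of $F$,

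$$\ell(b_\theta,z)-\ell(b_{\theta'},z)\le\frac1d\sum_{i=1}^d\frac{\xi_i+\rho|\xi_i|}{2L}.$$

The $i$-th summand depends only on $x_i$ and has absolute value at most $1$. Hence, for every distribution $p$,

$$\ell(b_{\theta(q)},p)-\ell(b_{\theta'},p)\le\varepsilon_0+d\,\|\mathbb E_p\Phi-\mathbb E_q\Phi\|_\infty.\tag{13}$$

In addition, $\ell(s_{\theta'},z)\ge\ell(b_{\theta'},z)-2\varepsilon_0$ for all $z$. If $p$ and $q$ belong to the same set (2), the excess risk of $b_{\theta(q)}$ under $p$ is thus at most $3\varepsilon_0+2d\varepsilon/(8\sqrt m)\le\varepsilon$. This proves the first statement.

*Step 2: pairs with different optimal risks.* For $I\in\mathcal I$ and $\sigma\in[d]^I$, define $p^\pm_{I,\sigma}$ as follows. The vector $x$ is uniform subject to $x_I=\sigma$, the vector $t$ is independent and uniform, and $y=\pm\chi_I(t)$.

Both distributions have the same minimizer $\theta$. It satisfies $\theta_i(\sigma_i)=(d+1)/(2d)$ for $i\in I$, and $\theta_i$ is uniform for $i\notin I$. On the supports we therefore have $\mathbf u(\theta,x)=\mathbf u^I$ and $yF(\mathbf u(\theta,x),t)=\pm1/32$.

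Let $v=\mathbb ES_\theta+\rho/64-2\varepsilon_0$ and $\Gamma=\rho/32-2\varepsilon_0>0$. Omitting the subscripts, we have the following facts.

- **(F1)** Under both $p^+$ and $p^-$, every safe rule has risk at least $v$, with equality for $s_\theta$.
- **(F2)** Under $p^-$, the rule $b_\theta$ has risk $v+2\varepsilon_0$. By (13), every bold rule has risk at least $v+\varepsilon_0$.
- **(F3)** Under $p^+$, the rule $b_\theta$ has risk $v-\Gamma$. Since $|F|\le1/32$, no bold rule has smaller risk.

In particular, $H(p^-)=v$ and $H(p^+)=v-\Gamma$.

*Step 3: matching the expectations of $\Psi$.* Let $\mathcal V$ be the span of the constant function and the components of $\Psi$. Let $P$ be the orthogonal projection onto $\mathcal V$ in $L^2(\nu)$, where $\nu$ is uniform on $\mathcal Z$. Put $\beta=\varepsilon_0/4$. Since $\varepsilon_0\ge\varepsilon/(20000L)$, there is a universal $m_0$ such that, for $m\ge m_0$,

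$$\dim\mathcal V\le2\varepsilon^2e^{\sqrt m/10}\le\beta^2|\mathcal I|.$$

The functions

$$\psi_{I,\sigma}(z)=d^{|I|/2}\,y\,\chi_I(t)\,\mathbb I\{x_I=\sigma\}$$

are orthonormal in $L^2(\nu)$. Bessel's inequality gives $\sum_{I,\sigma}\|P\psi_{I,\sigma}\|_2^2\le\dim\mathcal V$. We also have $\sum_{I,\sigma}d^{-|I|}=|\mathcal I|$. Hence some pair $(I,\sigma)$ satisfies $d^{|I|/2}\|P\psi_{I,\sigma}\|_2\le\beta$. Fix this pair. For $g\in\mathcal V$ with $\|g\|_\infty\le1$,

$$|\mathbb E_{p^-}g-\mathbb E_{p^+}g|=2d^{|I|/2}|\langle g,\psi_{I,\sigma}\rangle_{L^2(\nu)}|\le2\beta.$$

By the Hahn–Banach theorem, there is a signed measure $\mu$ with $\sum_z|\mu(z)|\le2\beta$ that has the same integrals as $p^--p^+$ on $\mathcal V$. Since $\mathcal V$ contains the constants, the positive and negative parts $\mu^+$ and $\mu^-$ have a common mass $\beta'\le\beta$. The distributions

$$\tilde p^\pm=\frac{p^\pm+\mu^\pm}{1+\beta'}$$

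then have the same expectation of $\Psi$. The risk of any rule under $\tilde p^\pm$ differs from its risk under $p^\pm$ by at most $\beta$.

*Step 4: the lower bounds.* Take $p^*=\tilde p^+$, so that $\tilde p^-\in\mathcal U$. Then

$$\overline R(\mathcal U)-H(p^*)\ge H(\tilde p^-)-H(\tilde p^+)\ge\Gamma-2\beta.$$

Now suppose that $\Psi$ includes the components of $\Phi$. The loss of $s_\theta$ is an affine function of $\Phi$, so its risk is constant on $\mathcal U$. By (F1), $\overline R(\mathcal U)\le v+\beta$.

Let $w$ be the total weight of bold rules in a minimax rule $h^{\mathcal U}$. By (F1) and (F2),

$$v+w\varepsilon_0-\beta\le\ell(h^{\mathcal U},\tilde p^-)\le v+\beta,$$

so $w\le1/2$. By (F1) and (F3), $R(h^{\mathcal U})\ge v-\Gamma/2-\beta$. Since $H(p^*)\le v-\Gamma+\beta$, the excess risk of $h^{\mathcal U}$ is at least $\Gamma/2-2\beta$.

Both lower bounds are at least

$$\frac\Gamma2-2\beta=\frac\rho{64}-\frac32\varepsilon_0\ge\frac\rho{128},$$

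where we used $\varepsilon_0\le\rho^2/2\le\rho/200$. Finally, $L\ge\frac12\log(m+1)$ implies $\rho\ge\frac1{100}\min\{1,\sqrt{\varepsilon\log(m+1)}\}$. The theorem holds with $c=1/12800$. ∎

## Appendix E. Proof of Theorem 6

*Step 1: a sufficient family.* Fix $z_0\in\mathcal Z$. Let $J$ be uniform on $[n]$ and independent of $\omega$, and let $Y\sim Q_J^\omega(\cdot|z_0)$. In the space of square-integrable functions of $(J,\omega,Y)$, define

$$\Phi(z)=\frac{dQ_J^\omega(\cdot|z)}{dQ_J^\omega(\cdot|z_0)}(Y)-1.$$

Since $\mathcal Z$ is finite, we can regard these as Euclidean vectors. They satisfy $\|\Phi(z)\|_2\le e^\alpha-1\le2\alpha$.

The density of each message with respect to $Q_j^\omega(\cdot|z_0)$ is at least $e^{-\alpha}$. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, and it is additive over users given $\omega$. The Kullback–Leibler divergence between the transcripts under $p$ and $q$ is therefore at most

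$$e\,n\,\|\mathbb E_p\Phi-\mathbb E_q\Phi\|_2^2.$$

Let $\lambda=\varepsilon/\sqrt{2n}$ and consider the convex family

$$\mathcal U(q)=\{p:\|\mathbb E_p\Phi-\mathbb E_q\Phi\|_2\le\lambda\},\qquad q\in\Delta(\mathcal Z).$$

For $p\in\mathcal U(q)$, Pinsker's inequality bounds the total variation distance between the transcripts by $\varepsilon$. The mixture of the protocol's outputs under $q$ is thus $2\varepsilon$-optimal for all $p\in\mathcal U(q)$. Theorem 2(b), with the protocol as the learning algorithm, gives a rule $h_0$ satisfying (3) with the stated $\gamma$.

*Step 2: linear upper bounds.* Let $a$ be one of the $K$ base rules. For all distributions $p,p'$,

$$H(p')-\ell(h_0,p')-\ell(a,p)+\ell(h_0,p)\le\gamma+\frac1\lambda\|\mathbb E_{p'}\Phi-\mathbb E_p\Phi\|_2.$$

This follows from (3) if $p'\in\mathcal U(p)$. Otherwise it holds because the left side is at most $1$.

Apply the minimax theorem with one player choosing a rule and a vector of norm at most $1/\lambda$, and the other choosing $(p,p')$. We obtain $h_a\in\mathcal H$ and $\boldsymbol\mu_a$, with $\|\boldsymbol\mu_a\|_2\le1/\lambda$, such that for all $z,z'$,

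$$\ell(h_a,z')-\ell(h_0,z')-\boldsymbol\mu_a^{\mathrm T}\Phi(z')\le\ell(a,z)-\ell(h_0,z)-\boldsymbol\mu_a^{\mathrm T}\Phi(z)+\gamma.$$

Let $c_a$ be the maximum of the left side over $z'$, and let $g_a=\ell(h_0,\cdot)+\boldsymbol\mu_a^{\mathrm T}\Phi+c_a$. Then

$$\ell(h_a,\cdot)\le g_a\le\ell(a,\cdot)+\gamma.\tag{14}$$

*Step 3: private estimation.* Append one coordinate to $(\ell(h_0,z),\Phi(z)/(2\alpha))/\sqrt2$ to obtain a unit vector $\mathbf v(z)$. Then $g_a(z)=c_a+\mathbf b_a^{\mathrm T}\mathbf v(z)$ for a vector with

$$\|\mathbf b_a\|_2^2\le2+16\alpha^2n/\varepsilon^2.$$

In the new protocol, each user receives an independent public standard Gaussian vector $\boldsymbol\xi$. The user reports the sign of $\boldsymbol\xi^{\mathrm T}\mathbf v(z)$, flipped with probability $1/(1+e^\alpha)$. This report $\sigma$ is $\alpha$-locally private, and

$$\mathbb E\{\sigma\,\mathbf b_a^{\mathrm T}\boldsymbol\xi\mid z\}=\sqrt{2/\pi}\,\tanh(\alpha/2)\,\mathbf b_a^{\mathrm T}\mathbf v(z).$$

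Since $|\sigma|=1$, the variable $\sigma\mathbf b_a^{\mathrm T}\boldsymbol\xi$ is sub-Gaussian with scale $O(\|\mathbf b_a\|_2)$. Averaging over the stated number of users and taking a union bound, we obtain estimates with $|\hat g_a-\mathbb E_{p^*}g_a|\le\gamma$ for all $a$, with probability at least $1-\delta$.

Let $\hat a$ minimize $\hat g_a$, and output $h=h_{\hat a}$ and $B=\hat g_{\hat a}+\gamma$. On the event above, (14) gives

$$H(p^*)\le R(h)\le\mathbb E_{p^*}g_{\hat a}\le B\le\min_a\mathbb E_{p^*}g_a+2\gamma\le H(p^*)+3\gamma.\qquad∎$$
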